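\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\herm}{{\mathsf{H}}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tS}{\mathcal{S}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A quasi-polynomial algorithm for norm-bounded Grassmann approximation of skew-symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

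\begin{document}
\maketitle

\begin{abstract}
A randomized algorithm is presented that approximates an arbitrary complex skew-symmetric tensor of order $d$ in $n$ dimensions by a sum of elementary skew-symmetric tensors. For an input of unit norm, its error exceeds by at most $\epsilon$ that of any such sum whose terms have norms adding up to at most $\xi$. With $L=\log(\xi/\epsilon)$, the output has $\exp(O(L^3))$ terms. It is found with $n^{O(L)}\exp(O(L^3))$ exact arithmetic operations and approximate inner products involving the input, whatever the order $d$. Neither genericity nor small noise is assumed. Consequently, a superposition of polynomially many Slater determinants with polynomially bounded coefficients can be learned from single-copy measurements in time $\exp(O(\log^3 n))$. When the terms are well separated and large relative to the noise, they are also recovered individually.
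\end{abstract}

\section{Introduction}

A \emph{skew-symmetric tensor} of order $d$ is an element of the exterior power $\wedge^d\C^n$. It is \emph{elementary} if it equals $v_1\wedge\dots\wedge v_d$ for some vectors $v_i\in\C^n$. Up to scale, a nonzero elementary tensor is the same thing as the subspace spanned by its vectors, that is, a point of the Grassmannian. A \emph{Grassmann decomposition} writes a tensor as a sum
\begin{equation}\label{eq:dec}
 \tB=\tA_1+\dots+\tA_r
\end{equation}
of elementary tensors $\tA_i$.

This article is concerned with \emph{Grassmann approximation}: given a tensor $\tT$ of unit norm, find a short sum \eqref{eq:dec} close to it. The sums against which the result is compared form the set
\[
 \Sigma_\xi:=\bigl\{\tA_1+\dots+\tA_r \;\big|\; r\in\mathbb N,\ \tA_i\text{ elementary},\ \|\tA_1\|+\dots+\|\tA_r\|\le\xi\bigr\},\qquad \xi\ge1.
\]
The case of greatest interest is that of large order, such as $d=n/2$. The tensor then has exponentially many coordinates, while \eqref{eq:dec} is described by $rdn$ numbers. We ask whether a short description can be found at a cost comparable to its size.

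\subsection*{Connection to applications}
Unit vectors in $\wedge^d\C^n$ are the pure states of $d$ fermions in $n$ modes, and the elementary ones are the \emph{Slater determinants}. Superpositions with small total coefficient size are the states on which classical simulation methods for fermionic circuits are efficient \cite{DK}. Grassmann approximation is the corresponding learning problem: to obtain such a superposition from measurements of an unknown state.

\subsection*{Related decompositions}
Sums of $r$ rank-one tensors need not form a closed set, and their terms may diverge along a convergent sequence \cite{dSL}. Bounding the norms of the terms is a customary remedy; $\Sigma_\xi$ is a ball of the skew-symmetric version of the nuclear norm. The bound is mild. If the Gram matrix of the normalized terms in \eqref{eq:dec} has smallest eigenvalue $\lambda>0$, then $\sum_i\|\tA_i\|\le\sqrt{r/\lambda}\,\|\tB\|$.

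\subsection*{Related algorithms}
Vannieuwenhoven \cite{V}, building on the chiseling framework of Brooksbank, Kassabov, and Wilson \cite{BKW}, decomposes a generic sum of $r\le n/d$ elementary tensors using the kernel of the differential of $M\mapsto(M,\dots,M)\cdot\tT$. For $d=n/2$ this allows two terms. The algorithm is meant for exact inputs, and the regime of large noise is left open in \cite{V}. Other work treats small dimensions \cite{ABMM}, approximation by one elementary tensor or by low multilinear rank \cite{BK}, and uniqueness in order three \cite{BL}.

On the learning side, a single Slater determinant can be learned in polynomial time \cite{AG}, as can states prepared with logarithmically many non-Gaussian gates \cite{MH}. For ordinary tensors with $n$ factors, a product state whose fidelity is within $\epsilon$ of the optimum can be found in time $n^{\mathrm{poly}(1/\epsilon)}$ \cite{BBK}. This is exponential when each term carries only an inverse polynomial share of the weight. Quasi-polynomial algorithms in that regime are known for stabilizer states \cite{CGYZ} and their superpositions \cite{AD}. These rely on the finite group structure of that family. We know of no published algorithm of this kind for the Grassmannian.

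\subsection*{Contributions}
Let $0<\epsilon\le\frac12$ and $L=\log(\xi/\epsilon)$. The main result, Theorem~\ref{thm:main}, states that for \emph{every} unit tensor $\tT$, Algorithm~\ref{alg:main} returns with high probability a sum $\widehat\tT$ of $\exp(O(L^3))$ elementary tensors satisfying
\begin{equation}\label{eq:goal}
 \|\tT-\widehat\tT\|\le\inf_{\tB\in\Sigma_\xi}\|\tT-\tB\|+\epsilon .
\end{equation}
The number of terms is independent of $n$ and $d$, although it may exceed the length of the best competitor. The cost is $n^{O(L)}\exp(O(L^3))$ in the model of Section~\ref{sec:model}, where $\tT$ is accessed through approximate inner products. These can be computed from the coordinates of $\tT$ or estimated from copies of the quantum state (Corollary~\ref{cor:impl}). Theorem~\ref{thm:sep} adds that the individual terms are recovered if their subspaces are at logarithmic squared distance from each other and the noise is small. It imposes no relation of the form $r\le n/d$.

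The central step is Theorem~\ref{thm:list}. It locates, to within squared distance $O(K)$, the subspace of any unit elementary tensor whose squared inner product with $\tT$ is at least $e^{-K}$. The Gram matrix used in \cite{V} consists of second derivatives of $M\mapsto\ip{\tT}{(M,\dots,M)\cdot\tT}$. We use derivatives up to order $O(K)$, recentered at a current guess. They form a polynomial with small coefficients that is nevertheless large in the direction of the unknown subspace. Its gradient at a random point therefore has a quasi-polynomial chance of pointing toward that subspace.

Several ingredients have precedents. Rotating two copies of a state into each other is a known test for Gaussian states \cite{Br,LB}. Our coefficient bound is a recentered relative of the Hilbert--Schmidt estimates of Christiansen \cite{Ch} and Visconti \cite{Vi}. Random contraction of moments of logarithmic order appears in \cite{BKS}, and refining a pruned list goes back to \cite{GL}. The outer loop is a weak greedy algorithm \cite{Te}; a similar loop is used for stabilizer states in \cite{AD}.

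\subsection*{Outline}
Section~\ref{sec:prelim} fixes the notation and the model of computation. The polynomial is constructed and estimated in Section~\ref{sec:poly}. Section~\ref{sec:alg} develops the algorithm and proves its correctness. Section~\ref{sec:impl} explains how the inner products are obtained, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multilinear algebra concepts}
Throughout, $1\le d<n$. If $e_1,\dots,e_n$ is an orthonormal basis of $\C^n$, the products $e_C=e_{c_1}\wedge\dots\wedge e_{c_d}$ with $C=\{c_1<\dots<c_d\}$ are declared orthonormal. Inner products are conjugate-linear in the first argument. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms.

We write $\Lambda(M)$ for multilinear multiplication by $(M,\dots,M)$ on $\wedge^d\C^n$. It satisfies $\Lambda(MM')=\Lambda(M)\Lambda(M')$ and preserves unitarity and positive definiteness. Its norm is the product of the $d$ largest singular values of $M$.

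A \emph{projector} is an orthogonal projector $Q$ of rank $d$ on $\C^n$, and $Q^\perp:=\Id-Q$. A unit elementary tensor $\tX$ is the wedge product of the orthonormal columns of some $V\in\C^{n\times d}$, and \emph{its projector} is $P=VV^\herm$. For all square matrices $B$ and $M$,
\begin{align}
 \ip{\tX}{\Lambda(\Id+B)\tX}&=\det(\Id+BP),\label{eq:sym}\\
 \det(\Id+BM)&=\sum_{|I|=|J|}\det B_{IJ}\,\det M_{JI},\label{eq:cb}
\end{align}
where $B_{IJ}$ is the submatrix with rows $I$ and columns $J$. The \emph{symbol} of a linear operator $W$ on $\wedge^d\C^n$ is the function $P\mapsto\ip{\tX}{W\tX}$.

\begin{lemma}[Symbols]\label{lem:symbol}
An operator is determined by its symbol.
\end{lemma}
\begin{proof}
If the symbol vanishes, then $\ip{u_1\wedge\dots\wedge u_d}{W(v_1\wedge\dots\wedge v_d)}$ is a polynomial in $(\bar u,v)$ that vanishes whenever $u=v$. Such a polynomial is zero. As elementary tensors span $\wedge^d\C^n$, we get $W=0$.
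\end{proof}

Two projectors $Q,P$ have \emph{principal angles} $\theta_1,\dots,\theta_d\in[0,\pi/2]$. That is, there are an orthonormal basis $e_1,\dots,e_d$ of the range of $Q$ and, for the indices with $\theta_i>0$, orthonormal vectors $f_i\in\ker Q$, such that the vectors $\cos\theta_i\,e_i+\sin\theta_i\,f_i$ span the range of $P$. Moreover, $\|P-Q\|_F^2=2\sum_i\sin^2\theta_i$.

\subsection{Osculating spaces}
An orthonormal basis is \emph{adapted} to $Q$ if its first $d$ vectors span the range of $Q$. The \emph{level} of $e_C$ is then the number of elements of $C$ exceeding $d$, so $\Lambda(Q+tQ^\perp)$ multiplies level $j$ by $t^j$. Let $\Pi_{Q,\ell}$ be the orthogonal projection onto the levels $\le\ell$. Its range is the $\ell$th osculating space of the Grassmannian at $Q$ and has dimension at most $n^{2\ell}$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
 \Pi_{Q,\ell}=\sum_{\zeta^{d+1}=1}c_\zeta\,\Lambda(Q+\zeta Q^\perp)\quad\text{with } |c_\zeta|\le1 .
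\end{equation}

\begin{lemma}[Locality]\label{lem:loc}
Let $P,Q$ be projectors and $\tX$ a unit elementary tensor with projector $P$. Then
\begin{enumerate}
\item[(1)] $\|\tX-\Pi_{Q,\ell}\tX\|^2\le\exp(\|P-Q\|_F^2-\ell)$, and
\item[(2)] $\|\Pi_{Q,\ell}\Pi_{P,\ell'}\|\le2^{\ell+\ell'}\exp(-\|P-Q\|_F^2/8)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tX_j$ be the part of $\tX$ of level $j$. By \eqref{eq:sym},
\[
 \sum_je^j\|\tX_j\|^2=\det\bigl(\Id+(e-1)Q^\perp P\bigr)=\prod_i\bigl(1+(e-1)\sin^2\theta_i\bigr)\le\exp(\|P-Q\|_F^2),
\]
which implies (1).

For (2), put $M=(Q+\frac12Q^\perp)(P+\frac12P^\perp)$. The norm in question is at most $2^{\ell+\ell'}\|\Lambda(M)\|$. The matrix $M$ fixes $e_i$ if $\theta_i=0$, preserves the planes $\operatorname{span}(e_i,f_i)$, and equals $\frac14\Id$ on the orthogonal complement of all these vectors. On the $i$th plane its singular values $s\ge s'$ satisfy
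\[
 s\le1,\qquad ss'=\tfrac14,\qquad s^2+s'^2=\tfrac{17}{16}-\tfrac9{16}\sin^2\theta_i .
\]
Hence $s\ge\frac12\ge s'\ge\frac14$ and $s^2\le1-\frac9{16}\sin^2\theta_i$. The $d$ largest singular values of $M$ are thus these values $s$ together with a $1$ for each zero angle. Their product is at most $\exp(-\frac9{64}\|P-Q\|_F^2)$.
\end{proof}

\subsection{Polynomials in Gaussian variables}
Let $g\in\C^m$ have independent standard complex Gaussian entries, with $\E|g_i|^2=1$. For a holomorphic polynomial $f$, set $\|f\|^2:=\E|f(g)|^2$. Monomials are orthogonal and $\|z^\nu\|^2=\nu!$. If $f$ has degree at most $k$, then
\begin{equation}\label{eq:gauss}
 |f(z)|\le e^{\|z\|^2/2}\|f\|,\qquad \E\|\nabla f(g)\|^2\le k\|f\|^2,\qquad \E|f(g)|^4\le9^k\|f\|^4 .
\end{equation}
The first two follow by expanding in monomials, and the third is Gaussian hypercontractivity \cite[Chapter~5]{J}. For $f$ homogeneous of degree $i$, the norm $\|f\|$ is $\sqrt{i!}$ times the Frobenius norm of its symmetric coefficient tensor. Since symmetrization is a contraction, a second homogeneous polynomial $h$ of degree $j$ satisfies
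\begin{equation}\label{eq:prod}
 \|fh\|^2\le\tbinom{i+j}{i}\|f\|^2\|h\|^2 .
\end{equation}

\subsection{The model of computation}\label{sec:model}
The input $\tT$ is accessed through two kinds of queries:
\begin{enumerate}
\item[(a)] $\ip{\tT}{\Lambda(U)\tT}$ for a given unitary matrix $U$;
\item[(b)] $\ip{\tY}{\tT}$ for a given unit elementary tensor $\tY$.
\end{enumerate}
A query specifies a tolerance, and the answer may be any number within that tolerance of the true value. Arithmetic is exact, Gaussian sampling has unit cost, and eigenvalue and singular value decompositions have polynomial cost. The \emph{cost} of an algorithm is a common upper bound for its number of operations, its number of queries, and the reciprocals of its tolerances. All implied constants are absolute.

\section{A polynomial to detect elementary tensors}\label{sec:poly}

Fix a projector $Q$ and an adapted basis. For $I,J\subset[n]$ of the same size, let $E_{IJ}\tS:=e_I\wedge\iota_J\tS$, where $\iota_J$ is the adjoint of left multiplication by $e_J$. By the Cauchy--Binet formula, the symbol of $E_{IJ}$ is $\ip{\iota_I\tX}{\iota_J\tX}=\det P_{JI}$.

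Because $Q$ is diagonal with entries $0$ and $1$, the minor $\det(P-Q)_{JI}$ is a signed sum of at most $2^{|I|}$ minors of $P$. Let $W_{IJ}$ be the corresponding signed sum of operators $E_{I'J'}$. Its symbol is $\det(P-Q)_{JI}$, so $W_{JI}=W_{IJ}^\herm$ by Lemma~\ref{lem:symbol}. For $A\in\C^{n\times n}$, define
\[
 W(A):=\sum_{|I|=|J|}\det A_{IJ}\,W_{IJ},\quad\text{whose symbol is }\det\bigl(\Id+A(P-Q)\bigr)
\]
by \eqref{eq:cb}. Comparing symbols with \eqref{eq:sym} shows that
\begin{equation}\label{eq:closed}
 W(A)=\det(\Id-AQ)\;\Lambda\bigl(\Id+(\Id-AQ)^{-1}A\bigr)
\end{equation}
whenever $\Id-AQ$ is invertible. The \emph{detecting polynomial} of a tensor $\tS$ at $Q$ is
\[
 G(A):=\ip{\tS}{W(A)\tS},
\]
and $G_j$ is its homogeneous part of degree $j$.

Any elementary tensor correlated with $\tS$ forces $G$ to grow, regardless of the rest of $\tS$.

\begin{lemma}[Growth]\label{lem:growth}
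Let $\tX$ be a unit elementary tensor with projector $P$. If $A$ is Hermitian and $\|A\|_2\le\frac14$, then
\[
 G(A)\ge|\ip{\tX}{\tS}|^2\exp\bigl(\tr(A(P-Q))-3\|A\|_F^2\bigr).
\]
\end{lemma}
\begin{proof}
The matrix $M=\Id+(\Id-AQ)^{-1}A=\Id+A+AQA+\cdots$ is Hermitian with $\|M-\Id\|_2\le\frac13$, and $\det(\Id-AQ)=\det(\Id-QAQ)>0$. By \eqref{eq:closed}, $W(A)$ is positive definite. The Cauchy--Schwarz inequality gives
\[
 |\ip{\tX}{\tS}|^2\le\ip{\tX}{W(A)^{-1}\tX}\,G(A).
\]
Since $M^{-1}=\Id-(\Id+AQ^\perp)^{-1}A$, equation \eqref{eq:sym} yields
\[
 \ip{\tX}{W(A)^{-1}\tX}=\frac{\det(\Id+A(Q^\perp-P))}{\det(\Id+AQ^\perp)\det(\Id-AQ)} .
\]
Each determinant is of the form $\det(\Id+B)$ with $\|B\|_2\le\frac14$ and $\|B\|_F\le\|A\|_F$. The logarithm of its modulus differs from $\operatorname{Re}\tr B$ by at most $\sum_i|\lambda_i(B)|^2\le\|B\|_F^2$. The logarithm of the quotient is therefore at most $-\tr(A(P-Q))+3\|A\|_F^2$.
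\end{proof}

In the other direction, the coefficients of $G$ are controlled by the level alone, with no dependence on $n$ or $d$.

\begin{theorem}[Coefficient bound]\label{thm:coef}
Let $\ell\ge1$, let $\tS=\Pi_{Q,\ell}\tS$ have norm at most $1$, and put $w_j:=\sum_{|I|=|J|=j}|\ip{\tS}{W_{IJ}\tS}|^2$. Then
\begin{equation}\label{eq:gen}
 \sum_jw_jz^j\le(1+z)^{2\ell}\quad\text{for all } z\ge0 .
\end{equation}
Consequently, with $b=\sqrt{2e\ell}$, we have $\|G_j\|\le b^j$ and $|G_j(A)|\le(b\|A\|_F)^j/j!$.
\end{theorem}
\begin{proof}
We apply the preceding construction to $\wedge^{2d}(\C^n\oplus\C^n)$ with
\[
 \mathbf Q=\begin{bmatrix}Q&0\\0&Q\end{bmatrix},\qquad
 \mathbf A=\sqrt z\begin{bmatrix}0&-\Id\\ \Id&0\end{bmatrix},
\]
and call the resulting operator $\mathbf W(\mathbf A)$. Write $\tS\boxtimes\tS'$ for the wedge product of $\tS$, placed in the first summand, and $\tS'$, placed in the second. Its norm is $\|\tS\|\|\tS'\|$. We claim that for all $\tS$ and $\tS'$,
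\begin{equation}\label{eq:two}
 \ip{\tS\boxtimes\tS'}{\mathbf W(\mathbf A)(\tS\boxtimes\tS')}=\sum_{|I|=|J|}z^{|I|}\ip{\tS}{W_{IJ}\tS}\ip{\tS'}{W_{JI}\tS'} .
\end{equation}
For unit elementary tensors with projectors $P$ and $P'$, the left side is
\[
 \det\begin{bmatrix}\Id&-\sqrt z\,(P'-Q)\\ \sqrt z\,(P-Q)&\Id\end{bmatrix}=\det\bigl(\Id+z(P-Q)(P'-Q)\bigr),
\]
which equals the right side by \eqref{eq:cb}. Applying Lemma~\ref{lem:symbol} first in $\tS$ and then in $\tS'$ proves the claim.

The matrices $\mathbf A$ and $\mathbf Q$ commute, $\mathbf A^2=-z\,\Id$, and $\mathbf U=(\Id+\mathbf A)/\sqrt{1+z}$ is unitary. Hence \eqref{eq:closed} becomes
\[
 \mathbf W(\mathbf A)=(1+z)^d\,\Lambda(\mathbf U)\,\Lambda\bigl((1+z)^{-1/2}\mathbf Q+(1+z)^{1/2}\mathbf Q^\perp\bigr).
\]
This operator multiplies level $j$ by $(1+z)^j$ and then applies a unitary map. The tensor $\tS\boxtimes\tS$ involves only levels $\le2\ell$. Taking $\tS'=\tS$ in \eqref{eq:two} now gives \eqref{eq:gen}.

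The choice $z=j/(2\ell)$ shows that $j!\,w_j\le j!\,(2e\ell/j)^j\le b^{2j}$ for $j\ge1$, and $w_0\le1$. Distinct $j\times j$ minors are orthogonal polynomials of squared norm $j!$, so $\|G_j\|^2=j!\,w_j\le b^{2j}$. Finally, $\sum_{|I|=|J|=j}|\det A_{IJ}|^2$ is the $j$th elementary symmetric function of the squared singular values of $A$, which is at most $\|A\|_F^{2j}/j!$. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Computing the coefficients]\label{lem:compute}
Let $\tS=\Pi_{Q,\ell}\tT$ and $k\ge1$. All numbers $\ip{\tS}{W_{IJ}\tS}$ with $|I|\le k$ can be found to within $\eta\le1$ at cost $n^{O(k)}/\eta$, using only queries of type (a).
\end{lemma}
\begin{proof}
The operator $E_{IJ}$ annihilates $e_C$ unless $C$ contains $J$ and avoids $I\setminus J$. On the remaining basis tensors it agrees, up to one global sign, with $\Lambda(U)$, where $U$ is a permutation matrix exchanging $J\setminus I$ with $I\setminus J$ and fixing all other indices. The projection onto these basis tensors is a product of at most $2k$ operators $\frac12\bigl(\Lambda(\Id)\pm\Lambda(\Id-2e_ie_i^\herm)\bigr)$. Together with \eqref{eq:fourier}, this writes $\Pi_{Q,\ell}W_{IJ}\Pi_{Q,\ell}$ as a combination of at most $(d+1)^28^k$ operators $\Lambda(U)$ with $U$ unitary and coefficients of modulus at most $1$. There are $n^{O(k)}$ pairs $(I,J)$.
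\end{proof}

\section{An algorithm for Grassmann approximation}\label{sec:alg}

In this section, $\|\tT\|\le1$, $K\ge5$, and $0<\delta\le\frac12$. A unit elementary tensor $\tX$ is \emph{heavy} for $\tT$ if $|\ip{\tX}{\tT}|^2\ge e^{-K}$.

\subsection{The key ingredients}
The first ingredient extracts a direction from a polynomial that has small norm but takes a large value.

\begin{lemma}[Random gradients]\label{lem:grad}
Let $f\ne0$ be a polynomial of degree at most $k$, and suppose that $|f(z_*)|\ge e^\kappa\|f\|$, where $\kappa>0$ and $0<\|z_*\|\le t$. Put $p=z_*/\|z_*\|$ and $\vartheta=\kappa^2/(2kt^2)$. Then the derivative $\partial_pf$ in the direction $p$ satisfies
\[
 |\partial_pf(g)|^2>\vartheta\,\|\nabla f(g)\|^2
\]
with probability at least $\frac1{16}81^{-k}e^{-2t^2}$.
\end{lemma}
\begin{proof}
For $0\le u\le\|z_*\|$, let $m(u)=\|f(\cdot+up)\|$. Then $m(0)=\|f\|$, $m(\|z_*\|)\ge|f(z_*)|$, and $m'(u)\le\|\partial_pf(\cdot+up)\|$. By the mean value theorem applied to $\log m$, there is a $u\le t$ for which $h=f(\cdot+up)$ satisfies $\|\partial_ph\|\ge(\kappa/t)\|h\|$.

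Let $\Omega$ be the event $|\partial_ph(g)|^2>\vartheta\|\nabla h(g)\|^2$. By \eqref{eq:gauss}, its complement contributes at most $\vartheta k\|h\|^2\le\frac12\|\partial_ph\|^2$ to $\E|\partial_ph(g)|^2$. The Cauchy--Schwarz inequality and the fourth moment bound in \eqref{eq:gauss} then give $\Pr(\Omega)\ge\frac149^{-k}$.

The law of $g+up$ has a density with respect to that of $g$ whose second moment is $e^{2u^2}$. By the Cauchy--Schwarz inequality once more, the event in the statement has probability at least $\Pr(\Omega)^2e^{-2u^2}$.
\end{proof}

Combined with the estimates of Section~\ref{sec:poly}, this improves any guess for the projector of a heavy tensor.

\begin{lemma}[Contraction]\label{lem:step}
There are an absolute constant $c>0$ and a randomized procedure with the following property. Its input is a Hermitian matrix $0\preceq R\preceq\Id$ and a radius $\rho>0$ with $\rho^2\ge100K$. Its output is a Hermitian matrix $0\preceq R'\preceq\Id$. If $P$ is the projector of a heavy tensor and $\|P-R\|_F\le\rho$, then
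\[
 \|P-R'\|_F^2\le(1-c/K)\rho^2
\]
with probability at least $e^{-O(K^2)}$. The procedure has cost $n^{O(K)}e^{O(K^2)}$ and uses only queries of type (a).
\end{lemma}
\begin{proof}
With probability $\frac12$ the procedure returns $R$. This handles the case in which $\Delta:=\|P-R\|_F$ is less than $\rho/2$. We describe the other branch and analyze it for $\rho/2\le\Delta\le\rho$.

\emph{Restriction.} Let $Q$ project onto eigenvectors belonging to the $d$ largest eigenvalues of $R$. It is a projector nearest to $R$, so $\|R-Q\|_F\le\rho$ and $\|P-Q\|_F\le2\rho$. Put $\ell=\lceil5\rho^2\rceil$ and $\tS=\Pi_{Q,\ell}\tT$. For the heavy tensor $\tX$, Lemma~\ref{lem:loc}(1) gives
\begin{equation}\label{eq:keep}
 |\ip{\tX}{\tS}|\ge e^{-K/2}-e^{-\rho^2/2}\ge\tfrac12e^{-K/2}.
\end{equation}

\emph{Recentering.} Let $G$ be the detecting polynomial of $\tS$ at $Q$, and let $F_j$ be the homogeneous parts of
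\[
 F(A):=G(A)\exp\bigl(-\tr(A(R-Q))\bigr).
\]
The part of degree $i$ of the exponential has norm at most $\rho^i$, and its value at $A$ has modulus at most $(\rho\|A\|_F)^i/i!$. As $\sqrt{2e\ell}\le6\rho$, Theorem~\ref{thm:coef}, inequality \eqref{eq:prod}, and the binomial theorem imply
\begin{equation}\label{eq:F}
 \|F_j\|\le(7\rho)^j,\qquad |F_j(A)|\le(7\rho\|A\|_F)^j/j! .
\end{equation}
Take $A_*=\mu(P-R)$ with $\mu=16K/\rho^2\le\frac16$. Since $\|P-R\|_2\le1$, Lemma~\ref{lem:growth} applies, and
\[
 F(A_*)\ge\tfrac14e^{-K}\exp\bigl((\mu-3\mu^2)\Delta^2\bigr)\ge\tfrac14e^{-K}\exp(\mu\rho^2/8)=\tfrac14e^K .
\]

\emph{Truncation.} Set $k=\lceil900K\rceil$, $t=224K$, and
\[
 f(Z):=\sum_{j\le k}F_j\Bigl(\frac{Z}{14\rho}\Bigr),\qquad Z_*:=14\rho A_* .
\]
Then $\|Z_*\|_F\le t$. By \eqref{eq:F}, we have $\|f\|^2\le\frac43$, and the terms omitted from $F(A_*)$ total at most $\sum_{j>k}(112K)^j/j!\le\sum_{j>k}e^{-j}\le1$. With Lemma~\ref{lem:compute} and $\eta=n^{-O(K)}e^{-O(K^2)}$, the procedure computes a polynomial $\tilde f$ of degree at most $k$ with $\|\tilde f-f\|\le e^{-t^2/2}$. By \eqref{eq:gauss},
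\[
 \|\tilde f\|\le2,\qquad|\tilde f(Z_*)|\ge\tfrac14e^K-2\ge2e^{K/2}.
\]
Thus Lemma~\ref{lem:grad} applies to $\tilde f$ with $\kappa=K/2$, $p=(P-R)/\Delta$, and $\vartheta=1/(8\cdot224^2k)$.

\emph{Update.} The procedure samples a Gaussian matrix $g$ and returns $R$ if $\nabla\tilde f(g)=0$. Otherwise, let $\Gamma$ be the transpose of $\nabla\tilde f(g)$, scaled to unit Frobenius norm. With probability at least $e^{-O(K^2)}$ we have $|\tr(p\Gamma)|\ge\sqrt\vartheta$. Let $H$ be the Hermitian part of $\omega\Gamma$, with $\omega$ uniform in $\{\pm1,\pm\mathrm i\}$. Then $\|H\|_F\le1$, and $\tr(pH)=\operatorname{Re}(\omega\tr(p\Gamma))\ge\sqrt{\vartheta/2}$ for at least one of the four choices. In that case, for $s=\rho\sqrt{\vartheta/8}$,
\[
 \|P-R-sH\|_F^2\le\Delta^2-2s\Delta\sqrt{\vartheta/2}+s^2\le(1-\vartheta/8)\rho^2 .
\]
The output $R'$ is obtained by clipping the eigenvalues of $R+sH$ to $[0,1]$. This is the projection onto a convex set containing $P$, so it does not increase the distance to $P$.
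\end{proof}

\subsection{Reduction to osculating spaces}
Let $C_0:=57600$.

\begin{theorem}[Localization]\label{thm:list}
At cost $n^{O(K)}e^{O(K^3)}\log(1/\delta)$, and using only queries of type (a), one can compute a list of at most $16e^K$ projectors with the following property. For each fixed heavy tensor, with projector $P$, the list contains with probability at least $1-\delta$ a projector $Q$ such that $\|P-Q\|_F^2\le C_0K$.
\end{theorem}
\begin{proof}
We maintain a list and a radius $\rho$, such that some member of the list is within $\rho$ of $P$. Initially, the list is one arbitrary projector and $\rho=\sqrt{2d}$. While $\rho^2>C_0K$, the following phase halves $\rho$.

Put $\rho'=\rho/24$, so that $\rho'^2\ge100K$. Starting from a member of the list, apply Lemma~\ref{lem:step} repeatedly, multiplying the squared radius by $1-c/K$ each time, until the radius is at most $\rho'$. This takes $O(K)$ steps. Round the result to a nearest projector. If the starting point was within $\rho$ of $P$, this candidate is within $2\rho'$ of $P$ with probability at least $e^{-O(K^3)}$. Run $e^{O(K^3)}\log(n/\delta)$ independent trials from each member. Then a candidate within $2\rho'$ of $P$ is obtained except with probability $\delta/n$.

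Next, put $\ell=\lceil5\rho'^2\rceil$. For each candidate $Q$, estimate $\|\Pi_{Q,\ell}\tT\|^2$ to within $\frac1{16}e^{-K}$ using \eqref{eq:fourier}, and keep $Q$ if the estimate is at least $\frac3{16}e^{-K}$. As in \eqref{eq:keep}, candidates within $2\rho'$ of $P$ are kept. The new list is a maximal subset of the kept candidates with pairwise distances exceeding $10\rho'$. One of its members is within $12\rho'=\rho/2$ of $P$.

Let $Q_1,\dots,Q_N$ be the new list and let $v_i$ be $\Pi_{Q_i,\ell}\tT$ scaled to unit norm. Then $|\ip{v_i}{\tT}|^2\ge\frac18e^{-K}$. Lemma~\ref{lem:loc}(2) gives $|\ip{v_i}{v_j}|\le4^\ell e^{-12.5\rho'^2}\le\frac1{16}e^{-K}$ for $i\ne j$. The sum $\sum_i|\ip{v_i}{\tT}|^2$ is at most the largest eigenvalue of the Gram matrix of the $v_i$. Hence $\frac N8e^{-K}\le1+\frac N{16}e^{-K}$, that is, $N\le16e^K$.

There are fewer than $n$ phases, which gives the stated cost and failure probability.
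\end{proof}

It remains to find a correlated elementary tensor near a member of the list. Taking the largest coordinate of $\Pi_{Q,\ell}\tT$ would lose a power of $n$. The following standard truncation argument avoids this loss.

\begin{lemma}[Compression]\label{lem:comp}
Let $H$ be a symmetric $j$-linear form on $\C^m$, $j\ge1$, with Frobenius norm at most $2$. Suppose that $|H(p,\dots,p)|\ge\beta>0$ for some unit vector $p$. Then a vector $z$ with $\|z\|\le1$ and $|H(z,\dots,z)|\ge\frac\beta2\bigl(\frac{\beta}{4ej}\bigr)^j$ can be found in $(2m)^{O(j)}$ operations.
\end{lemma}
\begin{proof}
Take an orthonormal basis of right singular vectors of the flattening $v\mapsto H(v,\cdot,\dots,\cdot)$. At most $(4j/\beta)^2$ singular values exceed $\beta/(2j)$. Let $p'$ be the projection of $p$ onto the span of the corresponding vectors. Replacing $p$ by $p'$ one argument at a time shows that $|H(p',\dots,p')|\ge\beta/2$. So the largest entry $H(u_1,\dots,u_j)$ of $H$ in this basis has modulus at least $\frac\beta2(\frac\beta{4j})^j$. By polarization, one of the $2^j$ vectors $z=\frac1j(\pm u_1\pm\dots\pm u_j)$ attains at least $j!/j^j\ge e^{-j}$ times that modulus.
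\end{proof}

\begin{proposition}[Finding a correlated elementary tensor]\label{prop:weak}
There are a number $\alpha=\alpha(K)\ge e^{-O(K^3)}$ and an algorithm of cost $n^{O(K)}e^{O(K^3)}\log(1/\delta)$ that returns a unit elementary tensor $\tY$. If $\tT$ has a heavy tensor, then $|\ip{\tY}{\tT}|\ge\alpha$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Compute the list of Theorem~\ref{thm:list}, and consider a member $Q$ with an adapted basis. For $Z$ with $Z=Q^\perp ZQ$, put $\tY(Z)=\Lambda(\Id+Z)(e_1\wedge\dots\wedge e_d)$. Its squared norm is $\det(\Id+Z^\herm Z)\le\exp(\|Z\|_F^2)$, and its coordinates of level $j$ are, up to sign, the $j\times j$ minors of the nonzero block of $Z$. Therefore
\[
 \ip{\tT}{\tY(Z)}=\sum_{j=0}^dh_j(Z),
\]
where $h_j$ is homogeneous of degree $j$. The Frobenius norm of the symmetric coefficient tensor of $h_j$ equals the norm of the level-$j$ part of $\tT$, so it is at most $1$. Put $\ell=\lceil(C_0+2)K\rceil$.

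Suppose that $\|P-Q\|_F^2\le C_0K$, where $P$ is the projector of a heavy tensor $\tX$. At most $C_0K$ principal angles exceed $\pi/4$. Replace each $\theta_i$ by $\min\{\theta_i,\pi/2-\phi\}$, where $\phi=e^{-K/2}/(4C_0K)$. The resulting unit elementary tensor $\tX'$ is within $\frac14e^{-K/2}$ of $\tX$, and its projector is no farther from $Q$ than $P$ is. It equals $a\tY(Z)$, where $|a|\le1$ and $Z=\sum_i\tan\theta_i\,f_ie_i^\herm$ is formed with the new angles. In particular, $\|Z\|_F\le e^{O(K)}$. By Lemma~\ref{lem:loc}(1),
\[
 \Bigl|\sum_{j\le\ell}h_j(Z)\Bigr|\ge|\ip{\tT}{\Pi_{Q,\ell}\tX'}|\ge\tfrac34e^{-K/2}-e^{-K}\ge\tfrac12e^{-K/2}.
\]
By homogeneity, some $h_j$ with $j\le\ell$ has modulus at least $2\beta$ at a point of the unit sphere, where $\beta=e^{-O(K^2)}$.

For every $Q$ in the list and every $1\le j\le\min\{\ell,d\}$, the algorithm finds the coefficients of $h_j$ by queries of type (b), with tolerance $n^{-O(K)}e^{-O(K^3)}$. It applies the procedure of Lemma~\ref{lem:comp} to the resulting form and obtains $Z_j$. Put $Z_0=0$. For the pair $(Q,j)$ identified above, $\|Z_j\|_F\le1$ and $|h_j(Z_j)|\ge e^{-O(K^3)}$. By Fourier inversion, some $(d+1)$th root of unity $\zeta$ satisfies $|\ip{\tT}{\tY(\zeta Z_j)}|\ge|h_j(Z_j)|$, while $\|\tY(\zeta Z_j)\|\le\sqrt e$. The algorithm normalizes all tensors $\tY(\zeta Z_j)$, queries them with tolerance $e^{-O(K^3)}$, and returns the one whose answer has the largest modulus. If the list is empty, it returns any unit elementary tensor.
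\end{proof}

\subsection{The high-level algorithm}
Given $\xi$ and $\epsilon$, let $K=\max\{5,\,2\log(2\xi/\epsilon^2)\}$ and let $\alpha\le1$ be as in Proposition~\ref{prop:weak}. Below, $\tE$ always denotes the current residual $\tT-\widehat\tT$.

\begin{algorithm}[Grassmann approximation]\label{alg:main}\leavevmode
\begin{enumerate}
\item[S0.] Set $\widehat\tT=0$.
\item[S1.] Estimate $\operatorname{Re}\ip{\widehat\tT}{\tE}$ to within $\epsilon^2/8$. If the estimate is at most $-3\epsilon^2/8$, multiply $\widehat\tT$ by $1-\epsilon^2/16$ and repeat S1.
\item[S2.] Apply Proposition~\ref{prop:weak} to $\tE$, obtaining $\tY$.
\item[S3.] Compute an estimate $a$ of $\ip{\tY}{\tE}$ to within $\alpha/8$. If $|a|\ge\alpha/2$, add $a\tY$ to $\widehat\tT$ and go to S1.
\item[S4.] Return $\widehat\tT$ as a list of elementary tensors.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
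Let $\tT\in\wedge^d\C^n$ have unit norm, let $\xi\ge1$ and $0<\epsilon,\delta\le\frac12$, and put $L=\log(\xi/\epsilon)$. Algorithm~\ref{alg:main} returns a sum $\widehat\tT$ of at most $\exp(O(L^3))$ elementary tensors that satisfies \eqref{eq:goal} with probability at least $1-\delta$. Its cost is $n^{O(L)}\exp(O(L^3))\log(1/\delta)$.
\end{theorem}
\begin{proof}
We first show that every update decreases $\|\tE\|$. Inductively, we may thus assume $\|\tE\|\le1$ and $\|\widehat\tT\|\le2$. An update in S1 occurs only if $\operatorname{Re}\ip{\widehat\tT}{\tE}\le-\epsilon^2/4$, and then
\[
 \bigl\|\tE+\tfrac{\epsilon^2}{16}\widehat\tT\bigr\|^2\le\|\tE\|^2-\tfrac{\epsilon^4}{32}+\tfrac{\epsilon^4}{64}.
\]
For an update in S3,
\[
 \|\tE-a\tY\|^2\le\|\tE\|^2-|a|^2+|a|\alpha/4\le\|\tE\|^2-\alpha^2/8 .
\]
So there are at most $N=\max\{64/\epsilon^4,8/\alpha^2\}=e^{O(K^3)}$ updates.

At all times, $\widehat\tT$ has at most $N$ terms, each of norm at most $2$. Unitary multilinear multiplication preserves unit elementary tensors, and inner products of elementary tensors are determinants. Expanding $\tE=\tT-\widehat\tT$ therefore answers each query about $\tE$, as well as the estimate in S1, with $O(N)$ queries about $\tT$ whose tolerance is smaller by a factor $O(N)$. We run S2 with failure probability $\delta/(N+1)$. Since $K=O(L)$, the bounds on the length and the cost follow.

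With probability at least $1-\delta$, all calls in S2 succeed. The final residual then has no heavy tensor, for otherwise $|a|\ge7\alpha/8$ in S3. Hence $|\ip{\tE}{\tB}|\le\xi e^{-K/2}\le\epsilon^2/2$ for all $\tB\in\Sigma_\xi$. Having passed S1, the final residual also satisfies $\operatorname{Re}\ip{\tE}{\widehat\tT}\ge-\epsilon^2/2$. It follows that
\[
 \|\tE\|^2=\operatorname{Re}\bigl(\ip{\tE}{\tT-\tB}+\ip{\tE}{\tB}-\ip{\tE}{\widehat\tT}\bigr)\le\|\tE\|\,\|\tT-\tB\|+\epsilon^2 ,
\]
which implies $\|\tE\|\le\|\tT-\tB\|+\epsilon$.
\end{proof}

\subsection{Recovering separated terms}
If the subspaces are well separated, no additional terms are needed.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ with the following property. Let $\tT=\tA_1+\dots+\tA_r+\tE$ have norm at most $1$, where the $\tA_i$ are elementary with projectors $P_i$, and
\[
 \gamma\le\|\tA_i\|\le1,\qquad\|\tE\|\le\epsilon\le\frac{\gamma}{20\sqrt d},\qquad\|P_i-P_j\|_F^2\ge C\log(r/\epsilon)\quad(i\ne j).
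\]
Given $r$, $\gamma$, and $\epsilon>0$, one can compute elementary tensors $\tB_1,\dots,\tB_r$ that, with probability at least $1-\delta$ and after reordering, satisfy $\|\tA_i-\tB_i\|\le4\sqrt d\,\epsilon$. The cost is $n^{O(L)}\exp(O(L^3))\log(1/\delta)$ with $L=\log(r/\epsilon)$.
\end{theorem}
\begin{proof}
Put $K=2\log(8r/\epsilon)\le4L$ and $\tX_i=\tA_i/\|\tA_i\|$. For large $C$, Lemma~\ref{lem:loc}(2) with $\ell=\ell'=0$ gives $|\ip{\tX_i}{\tX_j}|\le e^{-K}$ for $i\ne j$. Hence $|\ip{\tX_i}{\tT}|\ge\gamma-re^{-K}-\epsilon\ge0.9\gamma$, and each $\tX_i$ is heavy. Apply Theorem~\ref{thm:list} with failure probability $\delta/r$, and assume that it succeeds for every $\tX_i$.

Let $\ell=\lceil(C_0+2)K\rceil$. For each $Q$ in the list, estimate $\|\Pi_{Q,\ell}\tT\|$ to within $\gamma/10$ and keep $Q$ if the estimate is at least $\gamma/2$. By Lemma~\ref{lem:loc}(1), a member within squared distance $C_0K$ of some $P_i$ is kept. Conversely, if $Q$ is kept, then $\|\Pi_{Q,\ell}\tX_i\|\ge(0.4\gamma-\epsilon)/r\ge e^{-K}$ for some $i$. Lemma~\ref{lem:loc}(2) then gives $\|Q-P_i\|_F^2\le8(\ell+K)\le C_1K$, with $C_1\ge C_0$ an absolute constant. For large $C$, only one index $i$ satisfies this inequality.

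Let $\ell_1=\lceil(C_1+2)K\rceil$. If $C$ is large enough in terms of $C_1$, the two parts of Lemma~\ref{lem:loc} show that $\|\tA_i-\Pi_{Q,\ell_1}\tA_i\|\le e^{-K}$ and that $\|\Pi_{Q,\ell_1}\tA_j\|\le e^{-K}$ for $j\ne i$. Querying the $n^{O(K)}$ coordinates of $\Pi_{Q,\ell_1}\tT$ thus yields a tensor $\tS$ with $\|\tS-\tA_i\|\le2\epsilon$.

Let $\tY$ be the wedge product of $d$ dominant left singular vectors of the first flattening of $\tS$, and put $\tB=\ip{\tY}{\tS}\tY$. This is the truncated higher-order singular value decomposition of $\tS$, and it can be computed from the nonzero coordinates in $n^{O(K)}$ operations. Its error is at most $\sqrt d$ times the distance from $\tS$ to any tensor of multilinear rank $(d,\dots,d)$; see \cite[Section~2.2]{BK}. Therefore $\|\tB-\tA_i\|\le2(1+\sqrt d)\epsilon\le4\sqrt d\,\epsilon\le\gamma/5$.

Every kept $Q$ thus produces an approximation of one term, and every term occurs. Since $\|\tA_i-\tA_j\|\ge\gamma$ for $i\ne j$, two outputs approximate the same term exactly when their distance is less than $\gamma/2$. We return one output from each class.
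\end{proof}

\section{Implementation of the queries}\label{sec:impl}

\begin{corollary}\label{cor:impl}
In the setting of Theorem~\ref{thm:main}, take $\delta$ to be a fixed constant and write $M$ for a quantity of the form $n^{O(L)}\exp(O(L^3))$.
\begin{enumerate}
\item[(1)] If $\tT$ is given by its coordinates, then $\widehat\tT$ can be computed in $\binom nd M$ operations.
\item[(2)] If copies of the quantum state $\tT$ are given, then a sum $\widehat\tT$ satisfying the conclusion of the theorem for some unimodular multiple of $\tT$ can be computed from $M$ copies in $M$ operations. Each copy is measured separately, by recording the occupied modes in an orthonormal basis of $\C^n$.
\end{enumerate}
In particular, $M=\exp(O(\log^3n))$ if $\xi$ and $1/\epsilon$ are polynomially bounded in $n$.
\end{corollary}
\begin{proof}
A unitary matrix is a product of a diagonal matrix and $O(n^2)$ rotations of adjacent coordinates. Each factor is applied to a tensor in $O(n\binom nd)$ operations, which answers queries of type (a). For type (b), apply a unitary matrix taking $\tY$ to $e_1\wedge\dots\wedge e_d$ and read off one coordinate. This proves (1).

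For (2), measure the occupied modes in an eigenbasis of $U$. The product of the eigenvalues of the occupied modes has modulus $1$ and expectation $\ip{\tT}{\Lambda(U)\tT}$. By Hoeffding's inequality, $O(\eta^{-2}\log M)$ copies per query suffice to answer $M$ queries of type (a) with tolerance $\eta$, except with an arbitrarily small constant probability.

To answer queries of type (b), we must fix the phase of $\tT$. Let $\tY_0$ be a unit elementary tensor with projector $Q_0$, and let $U$ be unitary with $\Lambda(U)\tY=\tY_0$. Then
\begin{equation}\label{eq:phase}
 \ip{\tT}{\tY_0}\ip{\tY}{\tT}=\ip{\tT}{\Pi_{Q_0,0}\Lambda(U)\tT},
\end{equation}
which by \eqref{eq:fourier} takes $d+1$ queries of type (a). Now apply Theorem~\ref{thm:list} to $\tT$, with $K$ as in Algorithm~\ref{alg:main}. For each $Q$ in the list, use \eqref{eq:phase} to estimate the moduli of all coordinates of $\tT$ of level at most $\ell=\lceil(C_0+2)K\rceil$. If $\tT$ has a heavy tensor, one of them is at least $\nu=\frac12e^{-K/2}n^{-\ell}$, by Lemma~\ref{lem:loc}(1).

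We therefore either find a basis tensor $\tY_0$ with $|\ip{\tY_0}{\tT}|\ge\nu/2$ or conclude that there is no heavy tensor. In the second case, $\widehat\tT=0$ satisfies \eqref{eq:goal}, by the last paragraph of the proof of Theorem~\ref{thm:main}. In the first case, choose the phase of $\tT$ so that $\ip{\tY_0}{\tT}>0$. Dividing \eqref{eq:phase} by this number answers queries of type (b), with tolerances smaller by a factor $n^{O(K)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Algorithm~\ref{alg:main} approximates skew-symmetric tensors of any order, under arbitrary noise, within $\epsilon$ of the error of any sum of elementary tensors of total norm at most $\xi$. Its cost is quasi-polynomial in $n$, $\xi$, and $1/\epsilon$. This is a statement about complexity in exact arithmetic. The constants are large, and no implementation or rounding error analysis is claimed.

Two questions remain open. The first is whether the cost and the length of the output can be made polynomial. The second is whether the bound on the total norm can be replaced by a bound on the number of terms alone, which would also cover sums with diverging terms.

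\end{document}
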